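# Nearest-Neighbor Consensus Can Drive Identical Agents Permanently Apart in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter examines how far the guarantees of nearest-neighbor consensus control can be strengthened. All $N$ agents share one finite action set, consisting of zero and of unit vectors that positively span $\mathbb R^m$. For $m\le2$, we show that the diameter of the group never exceeds a constant multiple of its initial value, uniformly over connected undirected graphs. This fails for $m\ge3$. Under a geometric condition on the actions, every sufficiently long path has an open set of initial states from which the agents come to rest at least $cN^\gamma$ times farther apart than they started, where $c,\gamma>0$ depend only on the action set. The condition holds for an explicit set of $m+4$ actions when $m\ge4$. For every $m\ge3$, it holds for independent uniformly random directions with probability tending to one as their number grows. The final consensus error in these examples has order $N^{3/2}$. This order is the largest possible and exceeds a previously stated linear bound.

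## I. Introduction

A basic property of many consensus protocols is that the agents never leave the convex hull of their initial states [1]. In one dimension this property survives very coarse actuation. Signed gradient flows achieve consensus in finite time [2], and the ternary protocol of De Persis and Frasca [3] reaches practical consensus while keeping every state between the initial minimum and maximum. General actuator nonlinearities are treated in [4]. Quantization does cost accuracy: error bounds depend on the algebraic connectivity [5], and limit points can be far from consensus [6].

For agents in $\mathbb R^m$, quantizing each coordinate requires exponentially many actions. Nearest-neighbor control [7] instead rounds the desired input to the closest element of a finite set, which may have as few as $m+2$ elements. Almuzakki and Jayawardhana [8], whose work is closest to ours, apply this rule to consensus. They assume that the origin is an action and lies in the interior of the convex hull of the actions. They state that the final error is at most the sum of the agents' Voronoi radii, and their planar simulations lead them to expect much tighter bounds.

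In this letter we ask for a more modest guarantee: do the agents finish at most a constant factor farther apart than they started? For identical agents whose nonzero actions have equal length, the answer depends on the dimension.

- Under the geometric condition (A2) below, $N$ agents on a path can start with diameter $O(N^{2-\gamma})$ and stop forever with diameter of order $N^2$ (Proposition 1). Here $\gamma>0$, and the action set does not change with $N$. There are no disturbances, delays, switching links or misaligned frames.
- In the plane, and for regular simplices in any dimension, the amplification is bounded independently of the network (Proposition 2).
- Condition (A2) can be met with $m+4$ actions for $m\ge4$, and most large sets of directions meet it for $m\ge3$ (Proposition 3).

Proposition 1 also shows that the error bound in [8] does not hold on all connected graphs. Equilibria with a large error are easy to write down. The difficulty is to show that the dissipative closed loop reaches them from a much smaller configuration. We do so with a hierarchy of clusters that drift outward as they merge.

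The geometric condition uses strict double normals, a notion from discrete geometry [9]. Our basic estimates are standard for subgradient flows [10], and we correct accumulated errors by a fixed-point argument in the spirit of topological shadowing [11]. Vector-valued diffusions are known to lose scalar regularity properties in other settings [12], but we do not use those constructions.

Section II describes the model. Section III proves the lower bound and the planar upper bound. Section IV gives action sets satisfying (A2), and Section V concludes.

## II. Preliminaries and Problem Formulation

**Notation:** The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $\mathbb B_\epsilon$ for the closed ball of radius $\epsilon$ about the origin, and $\Pi_C$ for projection onto a closed convex set $C$. Relations involving time derivatives hold almost everywhere.

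Consider a connected undirected graph with $N\ge2$ nodes, incidence matrix $B$ and states $x_i\in\mathbb R^m$. Define
$$z=(B^\top\otimes I_m)x,\qquad y_i=\sum_{j\sim i}(x_j-x_i),\qquad D=\max_{i,j}\|x_i-x_j\|.$$
The Cauchy–Schwarz inequality along a path gives $D\le\sqrt{N-1}\,\|z\|$.

### A. Nearest-Neighbor Consensus

All agents use the same action set $\mathcal U$.

**(A1)** $\mathcal U=\{0\}\cup\mathcal A$, where $\mathcal A$ is a finite set of unit vectors and $K=\operatorname{conv}\mathcal A$ contains $0$ in its interior.

Let $\sigma(y)=\max_{v\in K}\langle v,y\rangle$, and let $r\in(0,1]$ be the largest radius with $\mathbb B_r\subseteq K$. Then $r\|y\|\le\sigma(y)\le\|y\|$. The Voronoi cell of the zero action is $\{y:\sigma(y)\le1/2\}$, and its radius is $\delta=1/(2r)$.

With $\phi(y)=\arg\min_{v\in\mathcal U}\|v-y\|$, the closed loop is
$$\dot x_i\in\operatorname{conv}\phi(y_i),\qquad i=1,\dots,N. \tag{1}$$
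Solutions of (1) exist for all $t\ge0$, and they include the Krasovskii solutions considered in [8].

The set $\operatorname{conv}\phi(y)$ is the subdifferential of the convex function
$$H(y)=\max_{v\in\mathcal U}\big(\langle v,y\rangle-\tfrac12\|v\|^2\big)=\max\{\sigma(y)-\tfrac12,\,0\}.$$
Since $\|v\|^2=\|v\|$ on $\mathcal U$, taking convex combinations gives
$$\langle v,y\rangle\ge H(y)+\tfrac12\|v\|\qquad\text{for all }v\in\operatorname{conv}\phi(y). \tag{2}$$

**Lemma 1.** *Under (A1), every solution of (1) has the following properties, where $E=\sum_iH(y_i)$.*

1. *$\langle z,\dot z\rangle\le-E-\frac12\sum_i\|\dot x_i\|$.*
2. *For $s\ge0$, $h>0$ and almost every $t\ge s+2h$, we have $\|\dot z(t)\|\le\|z(s)\|/h$.*
3. *There is a finite time $t_f$ such that $\max_i\|\dot x_i\|\ge r$ almost everywhere before $t_f$, and $x$ is constant afterwards. At $t_f$,*
$$\|z\|^2\le N\delta D,\qquad\|z\|\le\delta N^{3/2},\qquad D\le\delta N^2. \tag{3}$$

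*Proof.* Item 1 follows from (2) and the identity $\langle z,\dot z\rangle=-\sum_i\langle y_i,\dot x_i\rangle$.

The chain rule for convex functions gives $\dot E=\sum_i\langle\dot x_i,\dot y_i\rangle=-\|\dot z\|^2$. Thus $E$ is nonincreasing, and item 1 yields
$$\int_{s+h}^{s+2h}\|\dot z\|^2\,dt\le E(s+h)\le\frac{\|z(s)\|^2}{2h}.$$
By monotonicity of $\partial H$, the quantity $\|z(t+\eta)-z(t)\|$ is nonincreasing in $t$ for each $\eta>0$. Hence $\|\dot z\|$ is nonincreasing where it exists, which proves item 2.

If $E>0$, some agent has $\sigma(y_i)>1/2$. For this agent $\langle\dot x_i,y_i\rangle=\sigma(y_i)$, so $\|\dot x_i\|\ge r$. By item 1, $E$ must therefore vanish at a first finite time $t_f$. Afterwards $E=0$ and $\dot z=0$, and item 1 gives $\dot x=0$.

At $t_f$ we have $\|y_i\|\le\delta$ for all $i$, so $\|z\|^2=-\sum_i\langle x_i-x_1,y_i\rangle\le N\delta D$. The other bounds follow from $D\le\sqrt N\|z\|$. $\square$

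### B. Greedy Trajectories

An absolutely continuous trajectory is **$\kappa$-greedy** if
$$\dot x_i\in K,\qquad\langle\dot x_i,y_i\rangle\ge\sigma(y_i)-\kappa\qquad\text{for all }i.$$
By (2), solutions of (1) are $\frac12$-greedy. Dilating both space and time by a factor $s$ multiplies $\kappa$ by $s$. Any two $\frac12$-greedy trajectories $x$ and $\hat x$ satisfy
$$\frac d{dt}\|z-\hat z\|^2=-2\sum_i\langle y_i-\hat y_i,\dot x_i-\dot{\hat x}_i\rangle\le2N. \tag{4}$$

### C. Strict Double Normals

Distinct points $a,b\in\mathcal A$ form a **strict double normal** if $a$ is the unique maximizer and $b$ the unique minimizer of $\langle a-b,\cdot\rangle$ on $\mathcal A$. Two agents separated by a large multiple of $a-b$ approach each other with velocities $a$ and $b$, while their midpoint drifts with velocity $(a+b)/2$.

By finiteness and convexity, there is $\alpha>0$ such that every strict double normal satisfies
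$$\langle a-b,a-v\rangle\ge\alpha\|a-v\|\qquad\text{for all }v\in K. \tag{5}$$
Our lower bound uses the following condition.

**(A2)** For every unit vector $w$, there is a strict double normal $(a,b)$ with $\langle w,a\rangle>0$ and $\langle w,b\rangle>0$.

## III. Main Results

We first prove three technical lemmas, assuming (A1) and (A2). Together they produce a greedy trajectory that spreads outward.

We work on a path whose edges have integer lengths $\ell_{ij}$. On this path we put $y_i=\sum_{j\sim i}(x_j-x_i)/\ell_{ij}$, and we give each edge the energy $\|x_i-x_j\|^2/(2\ell_{ij})$.

To recover an ordinary path, insert $\ell_{ij}-1$ equally spaced agents between $x_i$ and $x_j$. The original agents keep their values of $y_i$. The inserted agents have $y=0$ and velocities in $K$. Subdivision therefore preserves $\kappa$-greediness, and the total energy becomes $\frac12\|z\|^2$.

Let $\rho\ge5$ be an integer. A **block** of level $0$ is a single node. A block of level $j\ge1$ consists of two blocks of level $j-1$, its *children*, joined end to end by an edge of length $\rho^j$. It has $2^j$ nodes and total length at most $2\rho^j$.

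Our network consists of two blocks of level $J$, joined by a central edge of length $\ell\ge\rho^{J+1}$. On it we consider the Lipschitz system
$$\dot x_i=\Pi_K(y_i/\kappa),\qquad t\ge1,\qquad\|x_i(1)\|\le1, \tag{6}$$
where $0<\kappa\le2^{-J}\rho^{-J-1}$. The right-hand side maximizes $\langle v,y_i\rangle-\frac\kappa2\|v\|^2$ over $v\in K$. Hence solutions are $\kappa$-greedy and satisfy $\|x_i(t)\|\le t$.

For a block $S$ of level $j$, let $X_S$ be the position of its leftmost node and $V_S$ the energy of its internal edges. Any two of its nodes are within distance $2\sqrt{\rho^jV_S}$. We call $S$ **gathered** at time $t$ if
$$V_S(t)\le Mt^2\rho^{-j-2},\qquad M=(18/r)^2.$$

**Lemma 2.** *Given $\varepsilon,\theta\in(0,1)$, the following holds for (6) whenever $\rho$ is large enough in terms of $\mathcal U,\varepsilon,\theta$ alone. Let $S$ be a block with children $S',S''$, let $(a,b)$ be a strict double normal, and let $p\in\mathbb R^m$. Let $1\le s<t$ with $h=t-s\ge\theta t$. Suppose both children are gathered at time $s$, with*
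$$X_{S'}(s)=p-(1-\varepsilon)ha,\qquad X_{S''}(s)=p-(1-\varepsilon)hb.$$
*Then $S$ is gathered at time $t$, and $\|X_S(t)-p\|\le2\varepsilon t$.*

*Proof.* Divide space and time by $t$, so that $t=1$. The trajectory remains $\kappa$-greedy and lies in $\mathbb B_1$ on $[s,1]$. Let $j$ be the level of $S$ and put $\omega=\rho^{-j}$.

For $i\in S$, write $y_i=y_i^S+f_i$, where $y_i^S$ comes from the internal edges. At most two edges leave $S$, each of length at least $\rho^{j+1}$. Thus $\sum_{i\in S}\|f_i\|\le4\omega/\rho$. Greediness gives $\langle\dot x_i,y_i^S\rangle\ge\sigma(y_i^S)-2\|f_i\|-\kappa$. Since $2^j\kappa\le\omega/\rho$, summation yields
$$\sum_{i\in S}\langle\dot x_i,y_i^S\rangle\ge\sum_{i\in S}\sigma(y_i^S)-\frac{9\omega}\rho. \tag{7}$$

*Approach.* Put $t_1=1-\varepsilon h$. Define the reference motion $\xi_i(\tau)=p-(t_1-\tau)a$ on $S'$ and $\xi_i(\tau)=p-(t_1-\tau)b$ on $S''$. Let $W$ be the internal energy of $S$ evaluated at $x-\xi$.

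At time $s$, each child has energy at most $M\omega/\rho$ and diameter at most $2\sqrt M/\rho$. Therefore
$$W(s)\le\frac{2M\omega}\rho+\frac{8M\omega}{\rho^2}\le\frac{4M\omega}\rho.$$

Let $k\in S'$ and $k'\in S''$ be the ends of the middle edge. Evaluated at $\xi$, the vector $y_i^S$ equals $\omega(t_1-\tau)(a-b)$ at $k$, its negative at $k'$, and zero elsewhere. Using (7), the inclusion $\dot\xi_i\in K$ and then (5), we obtain on $[s,t_1]$
$$\begin{aligned}\dot W&\le\frac{9\omega}\rho-\omega(t_1-\tau)\big[\langle a-b,a-\dot x_k\rangle+\langle b-a,b-\dot x_{k'}\rangle\big]\\&\le\frac{9\omega}\rho-\alpha\omega(t_1-\tau)\|\dot x_k-a\|.\end{aligned}$$
Since $W(t_1)=V_S(t_1)$, integration gives, with $M_1=4M+9$,
$$\frac{V_S(t_1)}\omega+\alpha\int_s^{t_1}(t_1-\tau)\|\dot x_k-a\|\,d\tau\le\frac{M_1}\rho. \tag{8}$$
Treating separately the times with $t_1-\tau\le\rho^{-1/2}$, we find
$$\int_s^{t_1}\|\dot x_k-a\|\,d\tau\le(2+M_1/\alpha)\rho^{-1/2}.$$
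Moreover, $\|x_k(s)-\xi_k(s)\|\le2\sqrt M/\rho$, and $S$ has diameter at most $2\sqrt{M_1/\rho}$ at $t_1$. Hence $\|X_S(t_1)-p\|\le\varepsilon$ for large $\rho$. As speeds are at most one, $\|X_S(1)-p\|\le2\varepsilon$.

*Gathering.* Let $Y=\sum_{i\in S}\|y_i^S\|$. On each internal edge, $(x_{i+1}-x_i)/\ell_{i,i+1}$ is a partial sum of the vectors $y^S_l$, so its norm is at most $Y$. It follows that $V_S\le Y^2/\omega$.

By (7), the function $\psi=V_S/\omega$ then satisfies
$$\dot\psi\le-r\sqrt\psi+9/\rho.$$
Thus $\sqrt\psi$ decreases at rate at least $r/4$ whenever it exceeds $\sqrt M/\rho$. Take $\rho$ so large that $\sqrt{M_1/\rho}\le r\varepsilon\theta/4$. Since $1-t_1\ge\varepsilon\theta$, inequality (8) gives $\psi(1)\le M/\rho^2$, so $S$ is gathered. $\square$

We next combine the drifts of different pairs in a way that depends continuously on the destination. List the strict double normals as $(a_g,b_g)$, $g=1,\dots,G$.

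**Lemma 3.** *There are $\beta\in(0,\frac12]$ and continuous positive functions $\chi_1,\dots,\chi_G$ on $\mathbb B_\beta$, with sum one, such that*
$$\Big\|w-\beta^2\sum_g\chi_g(w)v_g\Big\|\le\beta\sqrt{1-2\beta^2}$$
*for all $w\in\mathbb B_\beta$ and all choices $v_g\in\{a_g,b_g\}$.*

*Proof.* Let $\mu_g(w)=\min\{\langle w,a_g\rangle,\langle w,b_g\rangle\}$. By (A2) and compactness, $\max_g\mu_g(w)\ge2\beta\|w\|$ for some $\beta\in(0,\frac12]$. Take $\chi_g$ proportional to $e^{\nu\mu_g}$, with $\nu$ so large that
$$\sum_g\chi_g\mu_g\ge\max_g\mu_g-\beta^2/2.$$
The squared norm in the statement is then at most $\|w\|^2-4\beta^3\|w\|+2\beta^4$. This expression is convex in $\|w\|\in[0,\beta]$, and its values at both endpoints are at most $\beta^2-2\beta^4$. $\square$

Put $\lambda=(1-\beta^2)^{-1}>1$ and $\theta=\beta^2\min_{g,w}\chi_g(w)$. Since $\sqrt{1-2\beta^2}<1-\beta^2$, we can choose $\varepsilon\in(0,1)$ with
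$$\beta\sqrt{1-2\beta^2}+(2G+1)\varepsilon\le\beta/\lambda. \tag{9}$$
Fix $\rho$ as in Lemma 2. All these constants depend only on $\mathcal U$.

Lemma 2 requires exact positions but returns an approximate one, so it cannot be iterated directly. The next lemma removes the errors at all levels at once.

**Lemma 4.** *Let $J=GQ$ with an integer $Q\ge1$, let $T=\lambda^Q$, and let $q^+,q^-\in\mathbb B_{\beta T}$. Then (6) has a solution, with all $x_i(1)\in\mathbb B_\beta$, for which the two blocks of level $J$ are gathered at time $T$ with positions $q^+$ and $q^-$.*

*Proof.* Assign a correction $\zeta_S\in\mathbb B_{2\varepsilon}$ to each block of positive level. Given $\zeta=(\zeta_S)$, we define a deadline $t_S$ and a target $q_S$ for every block, starting from the top. The two top blocks have deadline $T$ and targets $q^\pm$.

Suppose a block $R$ of level $Gi$, $i\ge1$, has $t_R=\lambda^i$ and $w=q_R/\lambda^i\in\mathbb B_\beta$. For $g=1,\dots,G$ in turn, and for each block $S\subseteq R$ of level $Gi-g+1$, put
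$$h_S=\lambda^i\beta^2\chi_g(w),\qquad p_S=q_S+t_S\zeta_S.$$
Give the children of $S$ the deadline $t_S-h_S$ and the respective targets
$$p_S-(1-\varepsilon)h_Sa_g,\qquad p_S-(1-\varepsilon)h_Sb_g.$$
Note that $h_S\ge\theta t_S$.

After these $G$ steps, each block of level $G(i-1)$ in $R$ has deadline $\lambda^i(1-\beta^2)=\lambda^{i-1}$. Its target is within $(2G+1)\varepsilon\lambda^i$ of a point
$$\lambda^i\Big(w-\beta^2\sum_g\chi_g(w)v_g\Big),\qquad v_g\in\{a_g,b_g\}.$$
By Lemma 3 and (9), the target lies in $\mathbb B_{\beta\lambda^{i-1}}$. The construction thus continues down to single nodes, which have deadline $1$ and targets in $\mathbb B_\beta$.

Start (6) at these targets, and define
$$F(\zeta)_S=\Pi_{\mathbb B_{2\varepsilon}}\!\left(\frac{p_S-X_S(t_S)}{t_S}\right).$$
The targets, the deadlines and the solution depend continuously on $\zeta$. Hence $F$ is a continuous self-map of a finite product of closed balls, and Brouwer's theorem provides a fixed point.

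At this fixed point, we claim that every block is gathered at its deadline and satisfies $X_S(t_S)=q_S$. This is clear at level $0$. If it holds for the children of $S$, then Lemma 2 shows that $S$ is gathered at $t_S$ and that the projection defining $F(\zeta)_S$ has no effect. Therefore $X_S(t_S)=p_S-t_S\zeta_S=q_S$, which completes the induction. $\square$

### A. Permanent Separation on a Path

We now return to the closed loop (1).

**Proposition 1.** *Suppose $\mathcal U$ satisfies (A1) and (A2). There are $\gamma,c,C>0$ and $N_0$, depending only on $\mathcal U$, with the following property. On the unweighted path with $N\ge N_0$ agents, there is a nonempty open set of initial states from which every solution of (1) satisfies*
$$D(0)\le CN^{2-\gamma},\qquad D(t_f)\ge cN^2,\qquad\|z(t_f)\|\ge cN^{3/2},\qquad t_f\ge cN^2.$$
*In particular, $D(t)\ge(c/C)N^\gamma D(0)$ for all $t\ge t_f$.*

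*Proof.* We construct a spreading greedy trajectory, show that (1) follows it, and then show that the agents cannot return.

*Step 1: a spreading trajectory.* Let $Q$ be the largest integer with $2\rho^{GQ+1}\le N$, and put $J=GQ$. For large $N$ we have $Q\ge1$. Choose the central length $\ell$ so that the subdivided path has $N$ nodes. Then
$$\ell\ge N-1-4\rho^J\ge N/2\ge\rho^{J+1}.$$
Maximality of $Q$ gives $\rho^J>N/(2\rho^{G+1})$. Consequently, for a constant $c_0>0$,
$$T=\lambda^Q\ge c_0N^\gamma,\qquad\gamma=\frac{\log\lambda}{G\log\rho}.$$

Fix $\Lambda\ge1$ with $2\beta\Lambda-\sqrt{3\Lambda}\ge\delta+6$. Put $s=\Lambda N^2/T$, and take $\kappa$ in (6) small enough that $s\kappa\le1/2$.

Apply Lemma 4 with opposite targets of norm $\beta T$, and call the subdivided trajectory $\tilde x$. At time $T$ its diameter is at least $2\beta T$, and for a constant $C_1$,
$$\|\tilde z(T)\|^2\le4MT^2\rho^{-J-2}+4T^2/\ell\le C_1^2T^2/N.$$
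The dilated trajectory $\hat x(t)=s\tilde x(1+t/s)$ is $\frac12$-greedy. With $t_*=s(T-1)\le\Lambda N^2$, it satisfies
$$\hat D(0)\le s,\qquad\hat D(t_*)\ge2\beta\Lambda N^2,\qquad\|\hat z(t_*)\|\le C_1\Lambda N^{3/2}.$$

*Step 2: comparison.* Consider the initial states with
$$D(0)<2s,\qquad\|z(0)-\hat z(0)\|^2<\Lambda N^3.$$
They form an open set containing $\hat x(0)$, and they satisfy $D(0)\le(2\Lambda/c_0)N^{2-\gamma}$.

For any solution of (1) starting in this set, (4) gives $\|z(t_*)-\hat z(t_*)\|^2\le3\Lambda N^3$. At time $t_*$, each relative position therefore differs from that of $\hat x$ by at most $\sqrt{3\Lambda}N^2$. With $C_2=C_1\Lambda+\sqrt{3\Lambda}\ge1$, we get
$$D(t_*)\ge(\delta+6)N^2,\qquad\|z(t_*)\|\le C_2N^{3/2}.$$
The diameter changes at rate at most $2$, so (3) forces $t_f\ge t_*+3N^2$.

*Step 3: no return.* By Lemma 1, for almost every $t\in(t_*+2N^2,t_f)$ we have $\|\dot z(t)\|\le C_2N^{-1/2}$, and some agent $i$ has speed at least $r$. Along the path,
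$$\|\dot x_k-\dot x_i\|\le C_2\sqrt{|k-i|/N}.$$
Put $c_1=r^2/(4C_2^2)\le1/4$. Every agent with $|k-i|\le c_1N$ has speed at least $r/2$, and there are at least $c_1N$ such agents. Item 1 of Lemma 1 now gives
$$\|z\|\,\|\dot z\|\ge\frac12\sum_k\|\dot x_k\|\ge\frac{rc_1N}4,$$
and hence
$$\|z(t)\|\ge\frac{rc_1}{4C_2}N^{3/2}.$$
By continuity, this bound also holds at $t_f$. Finally, (3) gives $D(t_f)\ge\|z(t_f)\|^2/(N\delta)\ge cN^2$. $\square$

By (3), the orders $N^{3/2}$ and $N^2$ are the largest possible on any connected graph. The amplification also cannot be more than polynomial: on a path,
$$D(t)\le\sqrt{N-1}\,\|z(0)\|\le(N-1)D(0).$$

For identical agents, [8, Proposition 1] asserts that the final error is at most $N\delta$. Proposition 1 contradicts this for large $N$. The discrepancy comes from [8, Lemma 3], which uses $\|z\|\le\|(B\otimes I_m)z\|$ on the image of $B^\top\otimes I_m$. That inequality holds exactly when the algebraic connectivity is at least one, which excludes long paths.

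### B. Planar Action Sets and Regular Simplices

The next result shows that dimension three is necessary.

**Proposition 2.** *Suppose $\mathcal U$ satisfies (A1), and either $m\le2$ or $\mathcal A$ is the vertex set of a regular simplex centered at the origin. There is a constant $C$, depending only on $\mathcal U$, such that every solution of (1) on every connected undirected graph satisfies $D(t)\le CD(0)$ for all $t\ge0$.*

*Proof.* Call a unit vector $n$ a *barrier* if $\langle n,y\rangle\le0$ implies $\langle n,v\rangle\le0$ for all $v\in\phi(y)$. An agent maximizing $\langle n,x_i\rangle$ has $\langle n,y_i\rangle\le0$. Hence $\max_i\langle n,x_i\rangle$ is nonincreasing for every barrier $n$.

It suffices to find, for each $w\ne0$, a barrier with $\langle n,w\rangle>0$. Indeed, compactness then gives $c>0$ such that $\sup_n\langle n,w\rangle\ge c\|w\|$ for all $w$, where $n$ ranges over the barriers. This implies $c\|x_i(t)-x_1(0)\|\le D(0)$.

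For a regular simplex, each vertex $a$ is a barrier. If $\langle a,y\rangle\le0$, then $a\notin\phi(y)$, and every other action has nonpositive inner product with $a$. This settles the simplex case, including $m=1$.

Now let $m=2$. We use the following test. Let $e\perp n$ be unit vectors such that $\langle e,\cdot\rangle$ has a unique maximizer $a$ and a unique minimizer $b$ on $\mathcal A$. If $\langle n,a\rangle\le0$ and $\langle n,b\rangle\le0$, then $n$ is a barrier.

To verify the test, write $y=se-tn$ with $t\ge0$, and let $v\in\phi(y)$ be nonzero. Then $y\neq0$ and $v$ maximizes $\langle y,\cdot\rangle$ on $\mathcal A$. If $t=0$, then $v\in\{a,b\}$. If $t>0$ and $s\ge0$, then
$$0\le\langle v-a,y\rangle\le-t\langle v-a,n\rangle,$$
so $\langle v,n\rangle\le0$. For $s<0$, replace $a$ by $b$.

Put $e(\vartheta)=(\cos\vartheta,\sin\vartheta)$. Given $w\ne0$, rotate the coordinates so that $\langle e'(\vartheta),w\rangle>0$ for $\vartheta\in(0,\pi)$. If both $\pm e(\vartheta)$ belong to $\mathcal A$ for some such $\vartheta$, the test applies to $n=e'(\vartheta)$.

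Otherwise, let $d(\vartheta)<\pi/2$ be the angular distance from $e(\vartheta)$ to $\mathcal A$, and put $f(\vartheta)=d(\vartheta)-d(\vartheta+\pi)$. On $(0,\pi)$, the function $f$ is negative at the directions of $\mathcal A$ and positive at those of $-\mathcal A$. Both kinds of directions occur by (A1).

Suppose $f$ were nonincreasing on $[0,\pi]$, and let $\vartheta_0\in(0,\pi)$ be a zero of $f$. Then $f(0)>0$, and all directions of $\mathcal A$ would lie in $(\vartheta_0,\vartheta_0+\pi)$. This contradicts (A1).

Since $d$ is piecewise linear with slopes $\pm1$, there is therefore an open subinterval of $(0,\pi)$ on which $d'(\vartheta)=1$ and $d'(\vartheta+\pi)=-1$. On it, the unique maximizer and minimizer of $\langle e(\vartheta),\cdot\rangle$ are
$$a=e\big(\vartheta-d(\vartheta)\big),\qquad b=e\big(\vartheta+\pi+d(\vartheta+\pi)\big).$$
Both have negative inner product with $e'(\vartheta)$, so the test applies. $\square$

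## IV. Examples of Action Sets

It remains to show that Proposition 1 applies in every dimension $m\ge3$.

**Proposition 3.**

1. *For every $m\ge4$, there is an explicit set $\mathcal U$ of $m+4$ actions satisfying (A1) and (A2).*
2. *Fix $m\ge3$, and let $\mathcal A$ consist of $k$ independent uniformly random unit vectors. Then (A1) and (A2) hold with probability tending to one as $k\to\infty$.*

*Proof.* Condition (A2) puts a point of $\mathcal A$ in every open hemisphere, so it implies $0\in\operatorname{int}K$. It thus suffices to check (A2).

*Item 1.* Let $k=m+3\ge7$, and let $P$ be the orthogonal projection of $\mathbb R^k$ onto the $m$-dimensional space
$$\mathcal W=\Big\{w\in\mathbb R^k:\ \sum_jw_j=\sum_jw_j\cos\tfrac{2\pi j}k=\sum_jw_j\sin\tfrac{2\pi j}k=0\Big\}.$$
The projected standard basis vectors satisfy
$$\|Pe_j\|^2=1-\frac3k,\qquad\|Pe_j-Pe_l\|^2=2-\frac8k\sin^2\frac{\pi(j-l)}k\quad(j\ne l).$$
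Let $\mathcal A$ consist of the normalized vectors $Pe_j$.

The displayed squared distances lie in $[1,2)$ for $k\ge8$, and in $(0.9,1.8)$ for $k=7$. Each is smaller than the sum of any two, so all triangles in $\mathcal A$ are acute. Every pair of points is therefore a strict double normal.

For $w\in\mathcal W$ we have $\langle w,Pe_j\rangle=w_j$. It remains to show that each nonzero $w\in\mathcal W$ has two positive entries. Suppose $w_j\le0$ for all $j\ne l$. The identity
$$\sum_jw_j\Big(1-\cos\frac{2\pi(j-l)}k\Big)=0$$
forces $w_j=0$ for $j\ne l$, and then $w_l=0$ as well.

*Item 2.* Put $\epsilon=k^{-1/(m-1)}$, with $k$ large. For orthogonal unit vectors $w$ and $d$, let
$$d^\pm=\pm\sqrt{1-9\epsilon^2}\,d+3\epsilon w.$$
Call $d$ *successful for $w$* if both of the following hold:

- Exactly one point $a\in\mathcal A$ is within $10\epsilon$ of $d$, and $\|a-d^+\|\le\epsilon$.
- Exactly one point $b\in\mathcal A$ is within $10\epsilon$ of $-d$, and $\|b-d^-\|\le\epsilon$.

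In that case $\|a-d\|\le5\epsilon$, and the unit vector $u=(a-b)/\|a-b\|$ is within $2\epsilon$ of $d$. Thus $u$ is within $7\epsilon$ of $a$, and farther than $8\epsilon$ from every other point of $\mathcal A$. The same holds for $-u$ and $b$. Hence $(a,b)$ is a strict double normal. Both points have inner product at least $2\epsilon$ with $w$, so this pair verifies (A2) for all unit vectors within $\epsilon$ of $w$.

Since $m\ge3$, the space $w^\perp$ contains a great circle. On it, choose at least $c_2/\epsilon$ directions $d$ such that all the caps of radius $10\epsilon$ about the points $\pm d$ are disjoint. Here and below, the constants are positive and depend only on $m$.

Temporarily replace $\mathcal A$ by a uniform Poisson process with mean size $k$. The expected numbers of points in caps of radii $\epsilon$ and $10\epsilon$ lie between positive constants. The chosen directions therefore succeed independently, each with probability bounded away from zero. All of them fail with probability at most $e^{-c_3/\epsilon}$.

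Conditioning on exactly $k$ points multiplies this bound by $O(\sqrt k)$. The sphere has an $\epsilon$-net of size $O(k)$. A union bound over this net shows that (A2) fails with probability
$$O\big(k^{3/2}\exp(-c_3k^{1/(m-1)})\big),$$
which tends to zero. $\square$

Condition (A2) persists under small perturbations of the directions, because its inequalities are strict and the sphere is compact.

These examples also show that adding actions need not help. The $m+2$ actions of a regular simplex give bounded amplification. If every unit vector were available, each velocity would be a nonnegative multiple of $y_i$, and the diameter could not increase at all. Yet for $m\ge3$, most large finite sets of directions allow polynomial amplification.

## V. Conclusion

For identical agents with a common constant-speed action set satisfying (A1), nearest-neighbor consensus has network-independent amplification in dimensions one and two. In every higher dimension there are fixed action sets for which, on long paths and from an open set of initial states, it leaves the agents polynomially farther apart than they began. The final error then has the worst possible order $N^{3/2}$. Scalability guarantees in these dimensions therefore need more than positive spanning of the actions.

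We have not optimized the exponent $\gamma$, and we make no claim about randomly chosen initial states. It remains open whether an irregular simplex, with the minimal number $m+2$ of actions, can produce the same behavior.
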